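# Moderate deviations for fully quantum tasks under a delay constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramakrishnan, Tomamichel and Berta showed that splitting $n$ copies of a finite-dimensional quantum state with error $e^{-na_n^2}$ costs $\frac12 I+a_n\sqrt V+o(a_n)$ per copy, where $I$ is the mutual information and $V$ its variance. We determine how far this improves when $n$ only bounds the delay of each copy, so that protocols may carry quantum memory across blocks. The error is measured per copy, and communication follows a fixed schedule charged at its average rate.

With free entanglement and feedback, and for strictly moderate sequences, the optimal rate is $\frac12 I+a_n\sqrt W+o(a_n)$, where $W\le V$ is a Kubo–Mori variance. One qubit of feedback per block suffices. Under the same assumptions, the term of order $a_n$ disappears from the cost of simulating any channel. Feedback does not change the block expansion, but here it is necessary: noisy isotropic states have $W=0$, yet one-way protocols pay a term of order $a_n$. For source coding we also treat all moderate sequences with error at most $n^{-1/3}$. If the varentropy is positive, block codes are optimal to order $a_n$ exactly when the sequence is strictly moderate.

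## I. Overview

Finite-size corrections to coding theorems measure the rate that must be given up to finish a task in limited time. For quantum state splitting, Ramakrishnan, Tomamichel and Berta [1] found this correction in the moderate deviation regime. If $a_n\to0$ and $na_n^2\to\infty$, the minimal cost of splitting $\rho_{AB}^{\otimes n}$ with purified distance $\varepsilon_n=e^{-na_n^2}$ obeys

$$\frac1n q^\star_{\varepsilon_n}(\rho_{AB}^{\otimes n})=\frac12 I(R:B)+a_n\sqrt{V(R:B)}+o(a_n),\tag{1}$$

where $R$ purifies $\rho_{AB}$. They obtained matching expansions for source coding and, for *strictly* moderate sequences with $\ln n=o(na_n^2)$, for channel simulation. The block theory of channel simulation also includes error exponents [2], a direct reduction to state splitting [3] and a second-order expansion [4].

Block length stands in for delay, and classically the two behave differently. A variable-length code feeding a buffer attains a small error exponent $E$ in the delay at a rate only $O(E)$ above the entropy, whereas block codes generically need order $\sqrt E$ [5], [6, Theorem 2]. Streaming also improves moderate deviation constants for classical channels [7]. For quantum sources, codeword lengths become entangled with the data, which obstructs this approach [8]. Indeed, the expected one-shot cost of quantum tasks can far exceed their entropic rates [9]. We ask how much of the correction in (1) survives when only the delay is limited.

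Our main result, Theorem III.3, answers this for strictly moderate sequences when Bob may send feedback. The variance $V$ of a certain observable is replaced by the Kubo–Mori variance $W$ of the same observable. Thus (1) cannot be improved if this observable commutes with $\rho_{AB}$, and is strictly improved otherwise.

Consider for example a purification of the two-qubit isotropic state $\rho_{RB}=(1-p)\Phi+p\,\mathbb 1/4$, with $\Phi$ maximally entangled and $0<p<1$. Here $V>0$ and $W=0$. Block codes pay a term of order $a_n$ even with unlimited feedback. One-way protocols pay such a term even with unlimited memory (Theorem III.10). Memory together with one returned qubit per block removes it.

The same protocol removes the term of order $a_n$ from channel simulation (Theorem V.2). For source coding we go beyond strictly moderate sequences and find that $\varepsilon_n$ is effectively replaced by $n\varepsilon_n$ (Theorem IV.1). The strictness condition, a technical assumption in [1], thereby becomes the exact condition for block source codes to be optimal to order $a_n$ when the varentropy is positive.

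Two tools carry the proofs.

- Lemma III.5 shows that a protocol with bounded delay also works on long runs of an atypical source. It applies a filter to the reference, as in [9], but pays for the filter over one delay window only.
- Lemma III.7 confines the need for extra communication to one branch of a flag that is shared in advance and later erased. It builds on convex splitting [10]. The orthogonality estimate and input correction in the preceding Lemma III.6 are close to those of [4, Sections 2.2–2.3].

The use of three Young diagrams to measure cost comes from [11]. The coherent pointer in Section IV is a reference frame in the spirit of [12].

Section II fixes notation. Sections III, IV and V treat state splitting, source coding and channel simulation, and Section VI lists what remains open. Three estimates are proved in Appendix A.

## II. Notation

### A. Mathematics

Registers are finite-dimensional and logarithms are natural, so sending $Q$ costs $\ln|Q|$. We write $\|\cdot\|$ for the vector and operator norms, $\|\cdot\|_\diamond$ for the diamond norm and $P(\cdot,\cdot)$ for the purified distance. Spectral projectors are written $\{H>\ell\}$, and $\Pi^\perp=\mathbb 1-\Pi$. Positive constants $c,C$ are independent of $n$ and may change between occurrences. Polynomials $\mathrm{poly}(m)$ depend only on single-copy dimensions.

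Throughout, $\{a_n\}$ is a moderate sequence, $\varepsilon_n=e^{-na_n^2}$, and

$$\tilde a_n=\sqrt{\Big(a_n^2-\frac{\ln n}{n}\Big)_+},\qquad\text{so that}\qquad e^{-n\tilde a_n^2}=\min\{1,n\varepsilon_n\}.$$

### B. Entropic quantities

For a state $\sigma_{AB}$ let $I(\sigma)=S(AB)+S(B)-S(A)$, which equals $I(R:B)$ for any purification. The Petz and sandwiched Rényi divergences are $D_\alpha$ and $\widetilde D_\alpha$.

Fix $\rho=\rho_{AB}$ with support $\mathcal H_\rho$ and a purification $\psi_{ABR}$ with $|R|=\operatorname{rank}\rho$. Put $I=I(\rho)$ and

$$K=\ln\rho_A-\ln\rho_B-\ln\rho_{AB}-I,$$

with logarithms taken on supports. Then $\operatorname{Tr}\rho K=0$. In an eigenbasis of $\rho$ with eigenvalues $r_i\geq0$, define

$$V=\sum_{i,j}\frac{r_i+r_j}{2}|K_{ij}|^2,\qquad W=\sum_{i,j}\Lambda(r_i,r_j)|K_{ij}|^2,\qquad \Lambda(r,r')=\int_0^1 r^s r'^{\,1-s}\,ds .$$

Here $V=\|K\psi\|^2$ is the variance $V(R:B)$ in (1), because $(\ln\rho_A)\psi=(\ln\rho_{RB})\psi$ and $(\ln\rho_{AB})\psi=(\ln\rho_R)\psi$. The quantity $W$ is the Kubo–Mori variance of $K$.

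Comparing the two means gives $W\le V$, with equality exactly when $[K,\rho]=0$. Moreover, $W=0$ exactly when the compression of $K$ to $\mathcal H_\rho$ vanishes.

### C. Permutations

On $X^m$ let $P^X_\lambda$ be the isotypic projectors of the symmetric group, and let $d_\lambda$ be the dimensions of its irreducible representations. The operator $\Delta_X=\sum_\lambda d_\lambda P^X_\lambda$ is permutation invariant and is a linear combination of permutations. By Schur–Weyl duality, every permutation invariant state $\tau$ satisfies

$$\tau\le\Delta_X^{-1},\qquad \operatorname{Tr}\Delta_X^{-1}\le \mathrm{poly}(m).\tag{2}$$

Together with non-negativity of the relative entropy, this gives

$$\operatorname{Tr}\tau\ln\Delta_X=S(\tau)+O(\ln m).\tag{3}$$

On $A^mB^m$ the operators $\Delta_A,\Delta_B,\Delta_{AB}$ commute. We define the cost observable

$$L=\ln\Delta_{AB}+\ln\Delta_B-\ln\Delta_A .$$

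A projector $\Gamma$ on $A^mB^m$ is called *$(\ell,p)$-good* if $\|\{L>\ell\}\Gamma\|^2\le p/2$.

## III. Quantum state splitting

### A. Task

**Definition III.1 (Streaming state splitting).** A streaming protocol with delay $n$ runs in steps $t=1,2,\dots$ as follows.

1. Alice and Bob share a resource state independent of the source. Each step uses a finite-dimensional part of it.
2. In step $t$, Alice receives the registers $A_tB_t$ of a fresh copy of $\psi$. The parties then apply local operations to everything they hold and exchange finitely many registers, whose dimensions are fixed in advance. The registers sent from Alice to Bob cost $q_t$ in total.
3. At the end of step $t+n$, Alice releases $\hat A_t$ and Bob releases $\hat B_t$. Released registers are never acted on again.

The error is $\sup_tP(\omega_{\hat A_t\hat B_tR_t},\psi)$, where $\omega$ is the output state. The rate is $\limsup_{T}\frac1T\sum_{t\le T}q_t$. The infimum of the rates at error at most $\varepsilon$ is $q^{\leftrightarrow}_{n,\varepsilon}(\rho)$. If Bob sends nothing, it is $q^{\to}_{n,\varepsilon}(\rho)$.

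Repeating a block code gives a streaming protocol, so $q^\leftrightarrow_{n,\varepsilon}\le q^\to_{n,\varepsilon}\le\frac1nq^\star_\varepsilon(\rho^{\otimes n})$. Like block codes, our protocols communicate in bursts. Our lower bounds hold for every fixed schedule.

**Remark III.2 (Windows).** For every $T$, a protocol of rate $q$ has $T$ consecutive steps of total cost at most $Tq+1$. What the parties hold before this window is independent of all later copies and can be counted as part of the resource state. We may therefore assume that the window starts at step 1.

### B. Moderate deviation expansion

**Theorem III.3 (Streaming state splitting moderate deviation).** For every $\rho_{AB}$ and every strictly moderate sequence $\{a_n\}$,

$$q^\leftrightarrow_{n,\varepsilon_n}(\rho)=\frac12I+a_n\sqrt W+o(a_n).$$

This rate is achieved with at most $(1+o(1))/n$ qubits of feedback per copy.

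When $[K,\rho]=0$, for instance for classical $\rho_{AB}$, the theorem and (1) show that $q^\to_{n,\varepsilon_n}$ has the same expansion. The next two subsections contain the proof.

### C. Technical tools

The first lemma is standard, see for example [13]. Its operator inequality also shows that the converse in (1) holds with free feedback.

**Lemma III.4 (Communication bound).** Let $R$ be a reference that is initially independent of Bob. After a protocol of forward cost $Q$, its joint state with any registers $G$ on Bob's side satisfies $\omega_{RG}\le e^{2Q}\omega_R\otimes\tau_G$ for some state $\tau$. Consequently, as $\varepsilon\to0$ and uniformly in $n$,

$$q^\leftrightarrow_{n,\varepsilon}(\rho)\ge\tfrac12I-O(\varepsilon\ln(1/\varepsilon)).\tag{4}$$

If $A$ is trivial, the last term improves to $O(\varepsilon^2\ln(1/\varepsilon))$.

**Proof.** The operator inequality is preserved by local operations and when Bob gives away a register. When he receives $X$, use $\omega_{RGX}\le|X|\,\omega_{RG}\otimes\mathbb 1_X$. Since the references $R_t$ are independent, it follows that

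$$2\sum_{t\le T+n}q_t\ge I(R^T:\hat B^T)\ge\sum_{t\le T}I(R_t:\hat B_t).$$

Fannes' inequality and $T\to\infty$ give (4). For trivial $A$, use instead $I(R_t:\hat B_t)\ge2S(R_t)-2S(R_t\hat B_t)$ and the quantum Fano inequality. ∎

**Lemma III.5 (Steering).** Let $gb\ge n$ for positive integers $g,b$. Let $\phi$ on $(ABR)^b$ purify a state $\sigma\le e^E\rho^{\otimes b}$. Feed $\phi^{\otimes N}$, followed by copies of $\psi$, to a protocol for $\rho$ with delay $n$ and error $\varepsilon$. Then the first $Nb$ outputs and their references are within purified distance

$$N\sqrt b\,\varepsilon\,e^{(g+1)E/2}$$

of $\phi^{\otimes N}$.

**Proof.** The assumption on $\sigma$ gives $\phi=F\psi^{\otimes b}$ for an operator $F$ on $R^b$ with $\|F\|\le e^{E/2}$. Dilate the protocol, and let $\Psi$ be the global vector after step $Nb+n$ on the original source. On the new source the vector is $F_1\cdots F_N\Psi$, where $F_s$ acts on the references of block $s$.

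Let $\Theta_s$ project the outputs and references of block $s$ onto $\psi^{\otimes b}$. The union bound for commuting projectors gives $\|\Theta_s^\perp\Psi\|\le\sqrt b\,\varepsilon$. Write

$$\Psi=\Theta_1\cdots\Theta_N\Psi+\sum_{s=1}^N\Theta_1\cdots\Theta_{s-1}\Theta_s^\perp\Psi .$$

The operator $F_1\cdots F_N$ maps the first term to a vector of the form $\phi^{\otimes N}\otimes v$. For the other terms,

$$\|F_1\cdots F_N\Theta_1\cdots\Theta_{s-1}\Theta_s^\perp\Psi\|\le\|F\|^{g+1}\,\|F_{s+g+1}\cdots F_N\Theta_s^\perp\Psi\|=\|F\|^{g+1}\|\Theta_s^\perp\Psi\|,$$

where the inequality uses $\|F_j\Theta_j\|=1$ for $j<s$. The equality holds because block $s$ is released before block $s+g+1$ begins to arrive. Replacing that block and later ones by $\phi$ therefore leaves the probability of $\Theta_s^\perp$ unchanged.

Summing over $s$ bounds the component orthogonal to $\phi^{\otimes N}$, whose norm is the purified distance. ∎

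For achievability, fix a positive definite state $\sigma$ on $B$. Define channels from $AB$ to $B_1\cdots B_M$ by

$$\mathcal C_M(\tau)=\frac1M\sum_{i=1}^M\tau_{B_i}\otimes\bigotimes_{j\ne i}\sigma_{B_j},\qquad\mathcal R_M(\tau)=\operatorname{Tr}(\tau)\,\sigma^{\otimes M}.$$

Convex splitting says that these are close. We need a one-sided version whose accuracy can be much better than their distance.

**Lemma III.6 (One-sided convex split).** Let $0<p<1$, and let $\Gamma,\Pi$ be projectors on $AB$ with $\|\Pi^\perp\Gamma\|^2\le p/2$. Put

$$\kappa=\|\operatorname{Tr}_B\,\sigma^{-1/2}\Pi\sigma^{-1/2}\|,\qquad \zeta=\frac6p\sqrt{\kappa/M}.$$

On inputs supported on $\Gamma$, there is a completely positive map $\mathcal B$ with

$$\|\mathcal C_M-(1-p)\mathcal R_M-\mathcal B\|_\diamond\le\zeta .$$

In particular, $\|\mathcal C_M-\mathcal R_M\|_\diamond\le2p+2\zeta$ on these inputs.

**Proof.** Let $|\sigma\rangle_{B_iB_i'}=\sum_j\sqrt{\sigma_j}|jj\rangle$. We assign $B_1,\dots,B_M$ to Bob and all other registers to Alice. Define

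$$U_0v=v_{AB}\otimes|\sigma\rangle^{\otimes M},\qquad T_i=\sum_j\sigma_j^{-1/2}\langle j|_B\langle j|_{B_i'},\qquad T=\frac1{\sqrt M}\sum_i|i\rangle\otimes T_i,$$

where $T$ lists the remaining primed registers in increasing order. The map $T_iU_0$ is the isometry that moves $B$ into $B_i$. Hence $U_0$ dilates $\mathcal R_M$ and $U_1=TU_0$ dilates $\mathcal C_M$.

On the range of $\Gamma$ we have $\Gamma\Pi\Gamma\ge1-p/2$. Put $F=\sqrt{1-p}\;\Pi\Gamma(\Gamma\Pi\Gamma)^{-1}$. Then

$$F^\dagger\Gamma=\sqrt{1-p}\,\Gamma,\qquad F^\dagger F\le1-p/2,\qquad FF^\dagger\le\Pi .$$

For a unit vector $v$, projecting pair $i$ of $F^\dagger T_i^\dagger T_iU_0v$ onto $|\sigma\rangle$ gives $U_0F^\dagger v$. The remainder is orthogonal to $|\sigma\rangle$ on pair $i$ and equals $|\sigma\rangle$ on all other pairs. So the $M$ remainders are mutually orthogonal, and each has squared norm at most $\|T_i\Pi\|^2=\kappa$. Averaging them gives

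$$\|F^\dagger T^\dagger TU_0-U_0F^\dagger\|\le\xi:=\sqrt{\kappa/M}.\tag{5}$$

Let $H=F^\dagger T^\dagger TF$ and $Z=\{H>1\}$. By (5), $\|HU_0-U_0F^\dagger F\|\le\xi$. Thus

$$\|ZU_0\|\le\|ZHU_0\|\le(1-p/2)\|ZU_0\|+\xi,$$

and so $\|ZU_0\|\le2\xi/p$. The operator $D=Z^\perp F^\dagger T^\dagger$ is a contraction on Alice's side. By (5) again,

$$\|(DU_1-\sqrt{1-p}\,U_0)\Gamma\|\le3\xi/p .$$

The map $\mathcal A$ dilated by $DU_1$ is therefore within $\zeta$ of $(1-p)\mathcal R_M$. The map $\mathcal B=\mathcal C_M-\mathcal A$ is dilated by $\sqrt{\mathbb 1-D^\dagger D}\,U_1$, so it is completely positive. Taking traces gives $\|\mathcal B\|_\diamond\le p+\zeta$, which proves the last claim. ∎

We use the continuity theorem for Stinespring dilations [14] in the following form. Suppose $U,U'$ dilate completely positive maps at diamond distance at most $\delta$. Then an isometry on the environment maps $U$ to within $\sqrt\delta$ of $U'$ in operator norm, after enlarging the environment of $U'$ if necessary.

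A block protocol with a pure resource state and dilated operations is an isometry $U$ on its input. We say that it *transfers $B^m$ on $\Gamma$ with error $e$* if $\|(U-\mathbb 1\otimes|\chi\rangle)\Gamma\|\le e$ for a fixed unit vector $\chi$, with the output $B^m$ on Bob's side.

**Lemma III.7 (Flagged transfer).** Let $0<\delta\le p<1$ and $0\le\ell\le\ell'$, and let $\Gamma$ be an $(\ell',\delta)$-good projector on $A^mB^m$.

1. One forward message of cost $\ell'/2+O(\ln(2m/\delta))$ transfers $B^m$ on $\Gamma$ with error $2\sqrt\delta$.
2. Suppose $\Gamma$ is also $(\ell,p)$-good, and the parties share a flag $\sqrt{1-p}\,|00\rangle+\sqrt p\,|11\rangle$. Then $B^m$ can be transferred on $\Gamma$ with error $4\sqrt\delta$ in three stages:
   - Controlled on the flag being 1, a register $X$ of $w=\lceil(\ell'-\ell)/\ln2\rceil$ qubits moves from Alice into a blank register of Bob. In this stage the flag serves only as a control.
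   - Bob returns his flag qubit.
   - Alice sends a message of cost $\ell/2+O(\ln(2m/\delta))$.

**Proof.** Take $\sigma=\Delta_B^{-1}/\operatorname{Tr}\Delta_B^{-1}$ and $\Pi=\{L\le\ell\}$. Then

$$\kappa\le\mathrm{poly}(m)\,e^\ell\,\|\Delta_A\operatorname{Tr}_B\Delta_{AB}^{-1}\|\le\mathrm{poly}(m)\,e^\ell=:\kappa_\ell,$$

where we used $\Delta_B\Pi\le e^\ell\Delta_A\Delta_{AB}^{-1}$ and (2). The same holds for $\ell'$. By Lemma III.6,

$$\|\mathcal C_M-\mathcal R_M\|_\diamond\le4\delta\quad\text{on }\Gamma\qquad\text{whenever }M\ge36\kappa_{\ell'}\delta^{-4}.\tag{6}$$

For the first claim, the parties share $|\sigma\rangle^{\otimes M}$, and Alice turns $U_0$ into $U_1$ up to error $2\sqrt\delta$. She sends a copy of the index $i$ by superdense coding. Bob outputs $B_i$ and lists his other registers in order. All remaining registers are then in a fixed state.

For the second claim, take $M=\lceil36\kappa_\ell\delta^{-4}\rceil$ and $M'=2^w$. Let $\mathcal B$ be given by Lemma III.6, for which now $\zeta\le\delta$. The parties share $M'$ groups of $M$ copies of $|\sigma\rangle$.

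Let $\mathcal C'$ place its input in a uniformly random group and fill the other groups with $\sigma^{\otimes M}$. Then $\mathcal C'\mathcal C_M=\mathcal C_{MM'}$ and $\mathcal C'\mathcal R_M=\mathcal R_{MM'}$. Applying (6) to $MM'$ gives

$$\|\mathcal C'\mathcal B-p\,\mathcal R_{MM'}\|_\diamond\le5\delta .$$

The branch with flag 1, including its amplitude, dilates $p\,\mathcal R_{MM'}$. Up to error $\sqrt{5\delta}$, Alice can turn it into a uniform superposition over $i'\le M'$. Term $i'$ has $|i'\rangle$ in $X$, a fixed dilation of $\mathcal B$ with output in group $i'$, and copies of $|\sigma\rangle$ elsewhere, with her halves listed in order.

She passes $X$ to Bob, who moves group $i'$ to the front. This decouples $X$, and he resets it to $|0\rangle$. Nothing happens in the branch with flag 0.

Once Bob has returned his flag, his marginal is $(1-p)\mathcal R_M+\mathcal B$ on the first group, tensored with a fixed state. This is within $\delta$ of $\mathcal C_M$ tensored with that state. Alice can therefore produce $U_1$, tensored with a fixed vector, up to a further error $\sqrt\delta$. The parties finish as in the first claim. ∎

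### D. Proof of Theorem III.3

The converse holds beyond strictly moderate sequences.

**Proposition III.8 (Streaming converse).** For every moderate sequence, as $n\to\infty$ through indices with $\varepsilon_n\le1/n$,

$$q^\leftrightarrow_{n,\varepsilon_n}(\rho)\ge\tfrac12I+\tilde a_n\sqrt W-o(a_n).$$

**Proof.** If $\tilde a_n\sqrt W=o(a_n)$, this is (4). Passing to subsequences, we may thus assume $W>0$ and $\tilde a_n\ge ca_n$. Note that $na_n^2\ge\ln n$. Fix an integer $g\geq1$ and $\delta\in(0,1)$, and set

$$b=\Big\lceil\frac ng\Big\rceil,\qquad N=\lceil\sqrt n\,\rceil,\qquad E=\frac{2n\tilde a_n^2}{g+2},\qquad s=2\tilde a_n\sqrt{\frac{g}{(g+3)W}} .$$

*The steered source.* Let $\rho_s$ be the tilted state of Lemma A.1. By [15, Section 6.4], for $\alpha>1$ some subnormalized state within purified distance $\delta$ of $\rho_s^{\otimes b}$ is bounded by

$$\exp\Big(b\widetilde D_\alpha(\rho_s\|\rho)+\frac{\ln(2/\delta^2)}{\alpha-1}\Big)\rho^{\otimes b}.$$

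Normalize this state and average it over permutations. The result $\sigma$ is still within $\delta$ of $\rho_s^{\otimes b}$. We have $bs^2W/2\sim2n\tilde a_n^2/(g+3)$. Hence, for fixed $\alpha$ close enough to 1 and large $n$, Lemma A.1 gives $\sigma\le e^E\rho^{\otimes b}$.

Let $\mu$ and $\nu$ be the mean and variance of $L$ in $\sigma$. By Lemma A.2, the second moment of $L-bI$ is at most $Cb(E+\ln b)$ in $\sigma$, and at most $C(b\ln b+b^2s^2)$ in $\rho_s^{\otimes b}$. Both are at most $C_gb^2a_n^2$, with $C_g$ independent of $\delta$. Comparing the two means by Cauchy–Schwarz and using (3), we get

$$\mu\ge bI(\rho_s)-C_g\sqrt\delta\,ba_n-O(\ln b),\qquad \nu\le C_gb^2a_n^2.\tag{7}$$

*A test on Bob and the reference.* Let $\phi$ be a permutation invariant purifying vector of $\sigma$ in $(ABR)^b$. On $R^bB^b$ define $L'=\ln\Delta_R+\ln\Delta_B-\ln\Delta_{RB}$. Since $P^R_\lambda\phi=P^{AB}_\lambda\phi$ and $P^{RB}_\lambda\phi=P^A_\lambda\phi$, the observables $L'$ and $L$ have the same distribution in $\phi$.

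For any state $\tau$ on $B^b$, symmetrizing $\tau$ and applying (2) gives

$$\operatorname{Tr}e^{L'}(\phi_R\otimes\tau)\le\operatorname{Tr}\Delta_{RB}^{-1}\le\mathrm{poly}(b).$$

Equivalently, $0\le\operatorname{Tr}_R\,\phi_Re^{L'}\le\mathrm{poly}(b)\,\mathbb 1$, and this inequality tensorizes.

*The rate.* Take a protocol of rate $q$ and a window of $Nb+n$ steps with cost $Q\le(Nb+n)q+1$. Feed it $\phi^{\otimes N}$. By Lemma III.5, the output $\omega$ differs from $\phi^{\otimes N}$ by at most

$$2n\varepsilon_ne^{(g+1)E/2}=2e^{-n\tilde a_n^2/(g+2)}\longrightarrow0 .$$

By Chebyshev's inequality, $\sum_{j\le N}L'_j\ge N\mu-\sqrt{2N\nu}$ then has probability at least $1/4$ in $\omega$ for large $n$. Hence

$$\tfrac14e^{N\mu-\sqrt{2N\nu}}\le\operatorname{Tr}\omega\,e^{\sum_jL_j'}\le e^{2Q}\,\mathrm{poly}(b)^N,$$

where the second inequality uses Lemma III.4. Take logarithms and divide by $Nb$. Using (7), Lemma A.1 and $n/(Nb)=o(a_n)$, we find

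$$2q\ge I+2\tilde a_n\sqrt{\frac{gW}{g+3}}-C_g\sqrt\delta\,a_n-o(a_n).$$

Letting $\delta\to0$ and then $g\to\infty$ proves the claim. ∎

For achievability, we make room for the conditional messages of Lemma III.7 by sending other data early. The amount sent early depends only on flags that have not yet been used.

**Proposition III.9 (Streaming achievability).** For every strictly moderate sequence, the rate $\frac12I+a_n\sqrt W+o(a_n)$ is achievable with delay $n$, error $\varepsilon_n$ and at most $(1+o(1))/n$ qubits of feedback per copy.

**Proof.** If $I=0$, no communication is needed, by Uhlmann's theorem. Let $I>0$, fix $\eta>0$, and put

$$E=2(1+\eta)na_n^2,\qquad h=\lceil n\sqrt{a_n}\,\rceil,\qquad m=n-2h,\qquad k=n .$$

The protocol repeats independent frames. A frame consists of side block $0$, followed by main block $j$ and side block $j$ for $j=1,\dots,k$. Main blocks have length $m$ and side blocks have length $h$. *Slot $j$* is the step in which side block $j$ is complete.

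*Block protocols.* Lemma A.3 applies to both block lengths. Take $\delta=e^{-2E}$ and $p=e^{-\gamma E}$, with $\gamma$ from that lemma. By Lemma III.7, side block $j$ is transferred on $\Gamma_h$ by a message $Y_j$ of $y$ qubits, where

$$y\ln2=\tfrac12hI+O(\sqrt{hE})=\tfrac12hI+o(na_n).$$

Main block $j$ is transferred on $\Gamma_m$ using a flag $J_j$, a conditional message $X_j$ of $w=O(na_n)$ qubits, and a final message of cost

$$\tfrac12mI+\tfrac12(\sqrt{2W}+\eta)\sqrt{mE}+O(E).$$

Note that $y/w\to\infty$.

*Schedule.* All flags are shared at the start of the frame. Put $s_j=w\sum_{i>j}J_i$, and suppose first that $s_0\le y$. In slot 0, Alice sends the first $s_0$ qubits of $Y_0$, padded with blanks to $y$ qubits. In slot $j\ge1$ she sends a packet containing

- the last $y-s_{j-1}$ qubits of $Y_{j-1}$,
- the register $X_j$ if $J_j=1$, and
- the first $s_j$ qubits of $Y_j$.

The packet always has $y-s_{j-1}+wJ_j+s_j=y$ qubits. Packing and unpacking are swaps with blank qubits, controlled on the local copies of $J_j,\dots,J_k$. They leave the packet register blank.

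In the same slot, Bob decodes side block $j-1$ and returns $J_j$, and the parties complete main block $j$. In slot $k$, Alice also sends all of $Y_k$, and Bob decodes it. Every copy is thus ready within $m+2h=n$ steps. For flag values with $s_0>y$, extend the local isometries arbitrarily.

*Error.* Compare this with an ideal execution in which the conditional messages are granted directly and $Y_j$ travels in one piece. Suppose $s_0\le y$. By induction, the two executions differ after slot $j<k$ only in the location of the first $s_j$ qubits of $Y_j$. This relocation is controlled on $J_{j+1},\dots,J_k$, so it commutes with the operations that consume $J_j$. At the end of the frame the executions coincide.

The remaining flag values have probability at most $(kp)^{y/w}$. This is at most $e^{-2E}$ for large $n$, because $kp\le e^{-\gamma E/2}$ and $y/w\to\infty$.

Projecting a block of the source onto $\Gamma_m$ or $\Gamma_h$ changes the vector by at most $\mathrm{poly}(n)e^{-E/2}$. Each of the $2k+1$ transfers adds at most $4e^{-E}$. The whole frame therefore has error at most $\mathrm{poly}(n)e^{-(1+\eta)na_n^2}$, which is eventually below $\varepsilon_n$ by strictness.

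*Rate.* A frame has $k(m+h)+h$ copies. It uses $k$ final messages, $k+2$ packets of $y$ qubits and $k$ qubits of feedback. Its rate is at most

$$\tfrac12I+\tfrac12(\sqrt{2W}+\eta)\sqrt{2(1+\eta)}\;a_n+o(a_n).$$

Since $\eta$ is arbitrary, the claim follows. ∎

For strictly moderate sequences, $\tilde a_n/a_n\to1$ and eventually $\varepsilon_n\le1/n$. Propositions III.8 and III.9 therefore prove Theorem III.3.

### E. Necessity of feedback

**Theorem III.10 (One-way converse).** Suppose $\rho_{RB}$ is positive definite and not a product state. There is $c>0$ such that, for every strictly moderate sequence and all large $n$,

$$q^\to_{n,\varepsilon_n}(\rho)\ge\tfrac12I+ca_n .$$

This applies to the isotropic states of Section I. For them $K$ commutes with an action of $SU(2)$ that is irreducible on $\mathcal H_\rho$. Its compression to $\mathcal H_\rho$ is thus a scalar, which is zero because $\operatorname{Tr}\rho K=0$. Hence $W=0$, and Theorem III.3 fails without feedback.

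**Proof.** We run Bob's operations backwards on a more correlated state, and use analytic continuation to show that causality is nearly preserved. For complex $z$ let

$$\rho^z=\rho_{RB}+z(\rho_{RB}-\rho_R\otimes\rho_B)=(\mathcal T_z\otimes\mathrm{id})(\rho_{RB}),\qquad\mathcal T_z=(1+z)\,\mathrm{id}-z\rho_R\operatorname{Tr}.$$

The map $\mathcal T_z$ preserves the trace and fixes $\rho_R$. It is a channel for $z\in[-1,0]$. By Cauchy–Schwarz,

$$\|\rho^z\|_1^2\le\operatorname{Tr}(\rho^z)^\dagger\rho_{RB}^{-1}\rho^z\le1+C|z|^2.\tag{8}$$

Take a one-way protocol of rate $q$. Put $T=n^2$, and choose a window of $T+n$ steps with cost $Q\le(T+n)q+1$. Give Bob all his ancillas at the start, so that he acts unitarily. Let $G_t$ be his whole side after step $t$, including released outputs. Then $G_t$ is a unitary image of $G_{t-1}$ and the message of step $t$.

Since $\psi$ is pure, the union bound shows that the final state on $R^TG_{T+n}$ is within trace norm $2\sqrt T\varepsilon_n$ of $\rho_{RB}^{\otimes T}\otimes\tau$ for some state $\tau$.

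Let $\mathcal U_t$ undo Bob's unitaries after step $t$ and discard the corresponding messages. As Bob sends nothing, $\mathcal U_t$ maps the actual final state to the actual state after step $t$. In that state, $R_{t+1}$ is independent of $R_{\le t}G_t$. Define $\Omega_t(z)=\mathcal U_t((\rho^z)^{\otimes T}\otimes\tau)$ and, for $0\le t<T$,

$$D_t(z)=\Omega_t(z)_{R_{\le t+1}G_t}-\Omega_t(z)_{R_{\le t}G_t}\otimes\rho_{R_{t+1}} .$$

Then $\|D_t(0)\|_1\le4n\varepsilon_n$ and $D_t(z)=\mathcal T_z^{\otimes(t+1)}(D_t(0))$.

The map $\mathcal U_t$ does not touch outputs released by step $t$. So $D_t(z)=(\rho^z)^{\otimes(t-n)_+}\otimes D_t'(z)$, where the polynomial $D_t'$ involves at most $n+1$ references. Using (8) for the second bound, we get

$$\|D_t'(z)\|_1\le4n\varepsilon_n\quad(-1\le z\le0),\qquad\|D_t'(z)\|_1\le2e^{Cn|z|^2}\quad(z\in\mathbb C).$$

The two-constant theorem on a slit disc [16, Section 4.3] gives an absolute constant $\theta\in(0,1)$ such that every polynomial $f$ and every $r>0$ satisfy

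$$|f(r/2)|\le\Big(\max_{[-r,0]}|f|\Big)^\theta\Big(\max_{|z|=r}|f|\Big)^{1-\theta}.$$

Apply this to $f(z)=\operatorname{Tr}OD_t'(z)$ for all $\|O\|\le1$, with $r=c_0a_n$ and $c_0$ small enough that $Cc_0^2\le\theta/4$. From now on let $z=r/2$. For large $n$, the operator $\rho^z$ is a state, and strictness gives

$$\|D_t(z)\|_1\le e^{-\theta na_n^2/2}.$$

By the Alicki–Fannes inequality [17], which does not depend on $|G_t|$, we obtain $I(R_{t+1}:R_{\le t}G_t)_{\Omega_t(z)}=o(1/T)$ uniformly in $t$.

Put $\iota_t=I(R_{\le\min\{t,T\}}:G_t)_{\Omega_t(z)}$. Discarding the message of step $t+1$ lowers mutual information by at most $2q_{t+1}$. With the chain rule, this gives $\iota_{t+1}\le\iota_t+2q_{t+1}+o(1/T)$. Since $\iota_0=0$,

$$2Q+o(1)\ge\iota_{T+n}=T\,D(\rho^z\|\rho_R\otimes\rho_B)\ge T(1+z)I,$$

where the last step holds because the relative entropy is convex in $z$ and vanishes at $z=-1$. Thus $q\ge\frac12I+\frac14c_0Ia_n-O(1/n)$, and $I>0$ by assumption. ∎

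## IV. Quantum source coding

Source coding is the case of trivial $A$. Here $I=2S(B)$ and $W=V=4V(B)$, where $V(B)$ is the varentropy. We show that the shift from $a_n$ to $\tilde a_n$ in Proposition III.8 is attained.

**Theorem IV.1 (Streaming source coding moderate deviation).** For every moderate sequence, a one-way protocol without shared entanglement achieves delay $n$, error $\varepsilon_n$ and rate

$$S(B)+2\sqrt{V(B)\Big(a_n^2-\frac{\ln n}n\Big)_+}+o(a_n).$$

If $\varepsilon_n\le n^{-1/3}$, this is optimal up to $o(a_n)$, even with free entanglement and feedback.

Consequently, if $V(B)>0$, the block expansion $S(B)+2a_n\sqrt{V(B)}+o(a_n)$ of [1] is the optimal streaming rate if and only if $\{a_n\}$ is strictly moderate.

**Proof.** The converse is Proposition III.8 for indices with $\varepsilon_n\le1/n$. For the other indices $\tilde a_n=0$, and the last statement of Lemma III.4 applies.

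For achievability, block codes [1] suffice along subsequences with $\ln n=o(na_n^2)$. We may thus assume $\varepsilon_n\ge n^{-C_0}$, and also $S(B)>0$. Work in the eigenbasis of $\rho_B$, with eigenvalue distribution $r$. We use frames as in Proposition III.9, now with $h=\lceil n/\ln n\rceil$, $m=n-2h$, and $k$ chosen below.

*Codes.* By Hoeffding's inequality, there is a set of typical side blocks that has probability at least $1-n^{-2C_0-3}$ and fits into $y$ qubits, with $y\ln2=hS(B)+O(\sqrt n)$. This defines the messages $Y_j$.

Fix an integer $\ell_0\ge mS(B)/\ln2$. The *excess* of a main block $x^m$ is

$$e(x^m)=\big(\lceil-\log_2r(x^m)\rceil-\ell_0\big)_+ .$$

At most $2^{\ell_0+e}$ sequences have excess $e$. So a main block can be encoded reversibly as a header $e$ and a string of $\ell_0+e$ bits.

Changing one symbol changes $e$ by at most a constant, and $\mathbb E\,e\le C_1\sqrt n$. Take $k=\lfloor y/(4C_1\sqrt n)\rfloor$. By McDiarmid's inequality, the total excess $e_{\rm tot}$ of a frame exceeds $y/2$ with probability at most $\exp(-c\sqrt n/\ln n)$.

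*Pointer.* Let $f$ be a normalized sine arch on the integers in $[y/2,y]$, and put $|f_e\rangle=\sum_sf(s+e)|s\rangle|s\rangle$. Then $\|f_e-f_{e'}\|\le C|e-e'|/y$.

Alice prepares $|f_0\rangle$ and sends one half to Bob. Call the pointer value $s_0$. In slot 0 she sends the first $s_0$ qubits of $Y_0$ in a padded packet. In slot $j\ge1$ she lowers her pointer to $s_j=s_{j-1}-e_j$. She sends the header $e_j$, the first $\ell_0$ code bits, and a packet of exactly $y$ qubits containing

- the last $y-s_{j-1}$ qubits of $Y_{j-1}$,
- the $e_j$ excess bits, and
- the first $s_j$ qubits of $Y_j$.

She keeps no copy of the header. Bob updates his pointer, unpacks, and inverts the codes, which erases the header. One more padded packet in slot $k$ delivers the rest of $Y_k$. The rate is at most

$$S(B)+\frac{\ell_0\ln2-mS(B)}{m+h}+O(n^{-1/2}).$$

*Error.* Consider a frame $x$ with typical side blocks and $e_{\rm tot}(x)\le y/2$. The protocol maps $|x\rangle$ to $|x\rangle|f_{e_{\rm tot}(x)}\rangle$, with all other registers blank. The other frames have probability $o(\varepsilon_n^2)$. Hence the output is within $o(\varepsilon_n)$ of

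$$\sum_x\sqrt{r(x)}\,|x\rangle_R|x\rangle_{\hat B}|f_{e_{\rm tot}(x)}\rangle .$$

Let $x'$ be $x$ with symbol $t$ resampled. In this vector, the squared error of copy $t$ equals

$$\tfrac12\,\mathbb E\,\|f_{e_{\rm tot}(x)}-f_{e_{\rm tot}(x')}\|^2\le\frac{C\ln^2n}{n^2}\Pr[e>0].\tag{9}$$

If $\varepsilon_n\ge n^{-1/2}$, this is $o(\varepsilon_n^2)$ for the smallest admissible $\ell_0$.

Otherwise $na_n^2\ge\frac12\ln n$. Fix $\eta>0$ and take the least $\ell_0$ with

$$\ell_0\ln2\ge mS(B)+n\big(2\tilde a_n\sqrt{V(B)}+\eta a_n\big).$$

Bernstein's inequality gives $\Pr[e>0]\le\exp(-2n\tilde a_n^2-c\eta^2na_n^2)$ for large $n$. Since $e^{-n\tilde a_n^2}\le n\varepsilon_n$, the right side of (9) is again $o(\varepsilon_n^2)$. As $\eta$ is arbitrary and $n^{-1/2}=o(a_n)$, the stated rate follows. ∎

## V. Quantum channel simulation

**Definition V.1 (Streaming channel simulation).** A streaming simulation of $\mathcal N_{A'\to B}$ runs as in Definition III.1, except that Alice receives inputs $A_t'$ in an arbitrary joint state and only Bob releases outputs.

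It has error at most $\varepsilon$ if the following holds for every finite interval $\mathcal J$ of steps. The channel producing the outputs in $\mathcal J$ is within channel purified distance $|\mathcal J|\varepsilon$ of the channel that applies $\mathcal N$ to the inputs in $\mathcal J$ and discards the rest. The infimum of the rates is $q^\leftrightarrow_{n,\varepsilon}(\mathcal N)$.

The channel purified distance is the largest purified distance between the outputs, over all inputs with a reference [1]. Let $C(\mathcal N)$ be half the maximal mutual information $I(R:B)$ at the output. For block codes, [1] finds the rate $C(\mathcal N)+a_n\sqrt{V_{\max}}+o(a_n)$, where $V_{\max}$ is the largest variance among capacity-achieving inputs.

**Theorem V.2 (Streaming channel simulation moderate deviation).** For every channel $\mathcal N$ and every strictly moderate sequence,

$$q^\leftrightarrow_{n,\varepsilon_n}(\mathcal N)=C(\mathcal N)+o(a_n).$$

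This rate is achieved with at most $(1+o(1))/n$ qubits of feedback per channel use.

**Proof.** For the converse, apply the proof of (4) to independent copies of a capacity-achieving input.

For achievability we may assume $C(\mathcal N)>0$, since otherwise the channel is constant. Alice applies a Stinespring isometry to each input. Let $\mathcal H\subseteq AB$ be its range, with $A$ the environment. Every state $\sigma$ on $\mathcal H$ has $I(\sigma)\le2C(\mathcal N)$.

By the last part of Lemma A.3, the proof of Proposition III.9 applies with $I$ replaced by $2C(\mathcal N)$, $W$ replaced by $0$, and $\Gamma_m$ the projector onto $\mathcal H^{\otimes m}$. No input is projected away, and all other errors were bounded in operator norm. Each frame therefore has error at most $\varepsilon_n$ on every input. An interval $\mathcal J$ meets at most $|\mathcal J|$ frames, so the claim follows. ∎

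## VI. Conclusion

With a delay constraint and feedback, in the strictly moderate regime, the variance in the expansion of [1] splits into two parts. The part $W$ corresponds to fluctuations that can be steered from the reference, and no protocol avoids it. The remaining part $V-W$ can be absorbed by entangled flags prepared in advance.

Three questions remain open.

1. When $W<V$, we have not determined the one-way coefficient. It lies between $\sqrt W$ and $\sqrt V$, and Theorem III.10 shows that it can exceed $\sqrt W$.
2. We do not know whether the same rates are achievable over a link that carries the same amount in every step.
3. For sequences that are not strictly moderate, we have matched Proposition III.8 only for source coding.

## Appendix A: Technical lemmas

**Lemma A.1 (Local expansions).**

1. Let $\rho_s\propto\exp(\ln\rho+sK)$ on $\mathcal H_\rho$, with $K$ compressed to that space. Then $I(\rho_s)=I+sW+O(s^2)$, and $\widetilde D_\alpha(\rho_s\|\rho)/s^2\to W/2$ as $(s,\alpha)\to(0,1)$.
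2. For every $\eta>0$ there is $u\in(0,1)$ such that all states $\sigma$ on $\mathcal H_\rho$ with $D_{1-u}(\sigma\|\rho)$ sufficiently small satisfy
$$I(\sigma)\le I+(\sqrt{2W}+\eta)\sqrt{D_{1-u}(\sigma\|\rho)} .$$

**Proof.** Write $\sigma=\rho+X$ on $\mathcal H_\rho$. Near $\rho$, the supports of $\sigma$ and its marginals are constant. Hence $I(\sigma)=I+\operatorname{Tr}XK+O(\|X\|^2)$.

Both Rényi divergences are jointly smooth in $(\sigma,\alpha)$ near $(\rho,1)$, and they attain their minimum $0$ at $\sigma=\rho$. As $(X,\alpha)\to(0,1)$, they therefore equal $(\frac12+o(1))\chi(X)$, where

$$\chi(X)=\sum_{r_i,r_j>0}\frac{|X_{ij}|^2}{\Lambda(r_i,r_j)}$$

is the Hessian of the relative entropy.

For the first claim, insert $X_{ij}=s\Lambda(r_i,r_j)K_{ij}+O(s^2)$. For the second, Cauchy–Schwarz gives $|\operatorname{Tr}XK|^2\le W\chi(X)$, and by compactness a small divergence forces $X$ to be small. ∎

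**Lemma A.2 (Concentration of the cost).** There is $c>0$ such that all states $\sigma_{AB}$ and all $t\ge0$ satisfy

$$\operatorname{Tr}\sigma^{\otimes m}\{|L-mI(\sigma)|\ge t\}\le\mathrm{poly}(m)\,e^{-ct^2/m}.$$

**Proof.** For a state $\tau$ with decreasing spectrum $p$, the standard estimates of spectrum estimation [18] are

$$\operatorname{Tr}\tau^{\otimes m}P_\lambda\le\mathrm{poly}(m)e^{-mD(\lambda/m\|p)},\qquad\ln d_\lambda=mH(\lambda/m)+O(\ln(m+1)).$$

Since $x^2\ln x^2$ is Lipschitz on $[0,1]$, we have $|H(p')-H(p)|\le C\|\sqrt{p'}-\sqrt p\|\le C\sqrt{D(p'\|p)}$. There are only polynomially many $\lambda$. So each of the three commuting terms of $L$ obeys a bound of the stated form, and a union bound finishes the proof. ∎

The projector in the last lemma is a universal test of the kind used in [19].

**Lemma A.3 (Typical inputs).** Let $m,E\to\infty$ with $\ln m=o(E)$ and $E=o(m)$. Put $\Gamma_m=\{\rho^{\otimes m}\Delta_{AB}\ge e^{-E}\}$. Then $\operatorname{Tr}\rho^{\otimes m}\Gamma_m^\perp\le\mathrm{poly}(m)e^{-E}$.

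For every $\eta>0$ there are $\gamma\in(0,2)$ and $C>\sqrt{2W}+\eta$ such that $\Gamma_m$ is eventually both

$$\big(mI+(\sqrt{2W}+\eta)\sqrt{mE},\;e^{-\gamma E}\big)\text{-good}\qquad\text{and}\qquad\big(mI+C\sqrt{mE},\;e^{-2E}\big)\text{-good}.$$

For any subspace $\mathcal H\subseteq AB$, the projector onto $\mathcal H^{\otimes m}$ has the same two properties, with $W$ replaced by $0$ and $I$ by the maximum of $I(\sigma)$ over states on $\mathcal H$.

**Proof.** The first claim follows from $\rho^{\otimes m}\Gamma_m^\perp\le e^{-E}\Delta_{AB}^{-1}$ and (2).

Let $\Gamma$ be a permutation invariant projector supported on $\mathcal H^{\otimes m}$. The norm of $\Gamma\{L>\ell\}\Gamma$ is attained on a permutation invariant state. By [20], that state is at most $\mathrm{poly}(m)\int\sigma^{\otimes m}d\sigma$, for a unitarily invariant probability measure on the states of $\mathcal H$.

On $\mathcal H^{\otimes m}$ this integral is a linear combination of permutations, so it commutes with $\Gamma$. Therefore

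$$\|\{L>\ell\}\Gamma\|^2\le\mathrm{poly}(m)\int\operatorname{Tr}\sigma^{\otimes m}\Gamma\{L>\ell\}\,d\sigma\le\mathrm{poly}(m)\max_\sigma\sqrt{\operatorname{Tr}\sigma^{\otimes m}\Gamma\cdot\operatorname{Tr}\sigma^{\otimes m}\{L>\ell\}},\tag{10}$$

where the last step is Cauchy–Schwarz. With Lemma A.2, this proves the statement about $\mathcal H^{\otimes m}$.

Now take $\mathcal H=\mathcal H_\rho$, and choose $u$ from Lemma A.1 for $\eta/3$. We have

$$\operatorname{Tr}\sigma^{\otimes m}\Gamma_m\le e^{uE}\operatorname{Tr}\sigma^{\otimes m}\Delta_{AB}^u(\rho^u)^{\otimes m}\le e^{uE}\big(\operatorname{Tr}\sigma^{1-u}\rho^u\big)^m=e^{u(E-mD_{1-u}(\sigma\|\rho))},$$

where the first inequality uses the definition of $\Gamma_m$ and the second uses (2). For constants $\beta>1$ and $\beta'>0$, let

$$\ell=mI+\Big(\big(\sqrt{2W}+\tfrac\eta3\big)\sqrt\beta+\beta'\Big)\sqrt{mE}.$$

If $mD_{1-u}(\sigma\|\rho)\ge\beta E$, the first factor under the root in (10) is at most $e^{-u(\beta-1)E}$. Otherwise Lemma A.1 gives $\ell-mI(\sigma)\ge\beta'\sqrt{mE}$ for large $m$. The second factor is then at most $\mathrm{poly}(m)e^{-c\beta'^2E}$ by Lemma A.2.

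Polynomial factors are negligible because $\ln m=o(E)$. Taking $\beta$ close to 1 and $\beta'=\eta/3$ gives the first property. Taking $\beta$ and $\beta'$ large gives the second. ∎
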